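\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\opt}{\tilde{\ell}^*}
\newcommand{\Vout}{V_\textnormal{out}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\head}{\operatorname{head}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Multi-Sender Uniprior Index Coding with Fixed-Length Messages Is Hard to Approximate Within Any Factor Below Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider index coding with several senders, each holding some of the messages, and with receivers that each hold one distinct message. Ong, Lim, and Ho (ISIT, 2013) bounded the optimal codelength from both sides and left a gap. Sending every requested message uncoded is always within a factor of two of the optimum. We prove that, for one-bit messages or any other fixed message length, no polynomial-time algorithm approximates the optimum within a smaller constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even when the receivers merely exchange messages in pairs, each sender holds a bounded number of messages, and each message is held by a bounded number of senders. The converse in our reduction covers all nonlinear codes. The construction also shows, unconditionally, that linear codes on longer messages can be almost twice as efficient as every code on messages of a given length. In particular, the lower bound of Ong, Lim, and Ho can miss the optimum by a factor arbitrarily close to two.
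\end{abstract}

\section{Introduction}

We ask how accurately the optimal codelength can be estimated in the multi-sender uniprior multicast problem of Ong, Lim, and Ho~\cite{olh}. An instance has finitely many messages $x_i$, each of $t$ bits, and one receiver per message. Receiver $i$ holds only $x_i$ and requests a set $\mathcal{W}_i$ of other messages. Sender $s$ holds a set $\mathcal{M}_s$ of messages, and every message is held by some sender. The model of~\cite{olh} is the case $t=1$.

\begin{definition}[Index Code]
In an index code, each sender $s$ broadcasts a string of a fixed length $\ell_s\geq 0$ that is a function of the messages in $\mathcal{M}_s$. For all values of the messages, each receiver $i$ must recover $\mathcal{W}_i$ from these strings and $x_i$. The codelength is $\sum_s\ell_s$ bits, and its minimum is denoted by $\opt_t$. A code is \emph{linear} if every transmitted bit is an XOR of message bits.
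\end{definition}

With one sender, an optimal code can be found in polynomial time~\cite{ongho,ohl}. For several senders, it is shown in~\cite{olh} that
\begin{equation}
\Vout-(N_\textnormal{conn}+N_\textnormal{(iv)})\leq\opt_1\leq\Vout-(N_\textnormal{conn}+N_\textnormal{tree}). \label{eq:olh}
\end{equation}
Here $\Vout$ is the number of requested messages. The other terms count certain graph components, the rounds of a pruning and appending algorithm, and disjoint trees that support pairwise XORs. The two sides agree when the sets $\mathcal{M}_s$ are disjoint, but not in general, and~\cite{olh} ends by calling for better codes and a finer description of the senders.

This paper determines how far such improvements can go in polynomial time, as measured by the worst-case ratio. Uncoded transmission already achieves ratio two (see~\eqref{eq:trivial}). Fix $t$ and $\eps>0$. We show that on instances with $2n$ requested messages it is NP-hard, under randomized reductions, to distinguish
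\[
\opt_t\leq(1+\eps)nt \qquad\text{from}\qquad \opt_t\geq(2-\eps)nt .
\]
Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time upper or lower bound has a constant ratio below two. We also show unconditionally that a lower bound valid for all message lengths, such as the one in~\eqref{eq:olh}, cannot have such a ratio, however much time is spent computing it.

We know of no earlier inapproximability result for this problem. Later work on several senders, such as~\cite{loj,tolj}, mainly treats unicast demands. For one sender, Mareedu and Krishnan~\cite{mk} showed that a particular lower bound is NP-hard to evaluate when receivers hold disjoint \emph{sets} of messages. The closest results concern one sender and unrestricted side information. There, hardness within every constant factor was proved by Langberg and Sprintson~\cite{ls} for fixed alphabets under a variant of the Unique Games Conjecture, and by Chawin and Haviv~\cite{ch} for scalar linear codes assuming $\mathrm{P}\neq\mathrm{NP}$. Those results separate two constant codelengths. In our setting the optimum is at least $\Vout/2$, so the gap must be linear in the number of messages, and one side of it must rule out almost all coding gain. Gaps between short and long messages for unrestricted side information were found by Alon et al.~\cite{alon}.

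We borrow several ideas. The reduction starts from the 2-to-2 Games Theorem~\cite{kms} and sparsifies the game at random, as in~\cite{trevisan,lm}. Our code iterates the cyclic code of~\cite{ongho}, in the spirit of the graph products in~\cite{gr,bkl}. Our converse combines acyclic subgraphs~\cite{bbjk} with a count of empirical distributions under random permutations, of the kind used in~\cite{bowen,bs}.

\section{Graph Representations}

As in~\cite{olh}, the \emph{information-flow graph} $\mathcal{G}$ has an arc $(i\to j)$ when $x_i\in\mathcal{W}_j$. A \emph{leaf SCC} is a strongly connected component with at least two vertices and no outgoing arc. If there are $k$ leaf SCCs, even a single sender holding all the messages needs $t(\Vout-k)$ bits~\cite[Thm.~1]{ohl}. Since $k\leq\Vout/2$,
\begin{equation}
t\Vout/2\leq\opt_t\leq t\Vout. \label{eq:trivial}
\end{equation}

We only need graphs $\mathcal{G}$ that are disjoint unions of 2-cycles.

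\begin{definition}
A \emph{paired instance} has messages $a_v,b_v$ for $v$ in a set $V$ of size $n$. The holder of $a_v$ requests only $b_v$, and the holder of $b_v$ requests only $a_v$. The instance is \emph{$d$-bounded} if each sender holds at most $d$ messages and each message is held by at most $d$ senders.
\end{definition}

The sets $\mathcal{M}_s$ will be derived from a second graph.

\begin{definition}
A \emph{game} with labels $[R]=\{1,\dots,R\}$ is a loopless multigraph on a set $U$ of \emph{variables}, with no isolated variable, in which each edge $(u,u')$ carries two permutations $\pi,\pi'$ of $[R]$. A labeling $\lambda:U\to[R]$ satisfies the edge if $\lambda(u')\in\{\pi(\lambda(u)),\pi'(\lambda(u))\}$. The \emph{value} is the largest fraction of edges satisfied by one labeling.
\end{definition}

\begin{proposition}[2-to-2 Games Theorem~\cite{kms}] \label{prop:kms}
For every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\delta$ from games of value at most $\delta$.
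\end{proposition}

\subsection{Terminology}

We replace each edge of a game by four \emph{arcs}, one for each permutation and each direction. Let $\Omega$ be the set of arcs. An arc $\omega$ carries one permutation $\pi_\omega$, and its reverse $\bar\omega$ carries $\pi_\omega^{-1}$. A labeling satisfies $\omega$ if $\lambda(\head\omega)=\pi_\omega(\lambda(\tail\omega))$. At a satisfied edge, at least one of the two arcs in each direction is satisfied. At a violated edge, none is. We write $\deg u$ for the number of arcs with tail $u$.

A loop in a digraph counts as a directed cycle. The subgraph of $\Gamma$ induced by $Y$ is $\Gamma[Y]$. A set-valued map is applied to a set by taking the union of its values. Asymptotic notation refers to $|\Omega|\to\infty$ with $\eps,t,R$ fixed, uniformly over games. Repeating all edges equally often enlarges $|\Omega|$ without changing the value.

\section{Results}

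We turn a game into a paired instance in which $b_v$ is held by $R$ senders, one for each label. A short code can use only a few of them for a typical $v$, so it has to choose labels. If the game is nearly satisfiable, a good choice lets the senders cooperate. If its value is small, no choice does.

\subsection{A Family of Instances} \label{sec:construction}

Fix $0<\eps<1/4$ and $t\geq1$. For an integer $L\geq5$, put
\[
m=\lceil 64\eps^{-1}\ln(4L)\rceil,\qquad r=\lceil 2560\eps^{-2}L\rceil,\qquad \kappa=\frac{L-1}{2},\qquad
\gamma=\frac1\kappa\Big(1+\frac{r\ln(m+1)}{\ln\kappa}\Big).
\]
As $L$ grows, $\gamma$ is of order $\ln\ln L/\ln L$. Fix $L$ so that $\gamma\leq\eps/(2t)$, and set
\[
D=\max\{r,Lm\},\quad C=D^{4r+1},\quad K_0=\lceil 2t/\eps\rceil,\quad K=K_0C^2(r+1),\quad \eta=\frac{\eps}{4C}.
\]
Finally, choose $0<\delta\leq\eps/2$ so small that
\begin{equation}
(4e^2D)^K\big(e^3r(KLm)^2\delta/\eta\big)^{\eta}\leq 1/4. \label{eq:delta}
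\end{equation}
None of these constants depends on $R$. Given a game with any fixed number $R$ of labels, let
\[
N=Lm|\Omega|^{2C+2},\qquad N_u=N\deg u,\qquad n_0=N|\Omega|=\sum_uN_u .
\]

\subsubsection{Points and blocks}
The set of \emph{points} is $P=\Omega\times[R]\times[N]$. The point $(\omega,\sigma,k)$ has variable $\tail\omega$ and label $\sigma$. The points with variable $u$ and label $\sigma$ form a \emph{class} $P_{u,\sigma}$ of size $N_u$. Define the involution $\rho(\omega,\sigma,k)=(\bar\omega,\pi_\omega(\sigma),k)$. For each \emph{level} $j\in[r]$, let
\[
g_j=\alpha_j\circ\rho\circ\beta_j ,
\]
where all $\alpha_j,\beta_j$ are independent, uniformly random, class-preserving permutations of $P$. If $p$ and $p'$ lie in classes $X$ and $X'$, then
\begin{equation}
q(p,p'):=\Pr[g_j(p)=p']=\frac{|X\cap\rho(X')|}{|X|\,|X'|}\leq\frac1N. \label{eq:q}
\end{equation}
Every row and column of $q$ sums to one.

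Fix a partition of each class into \emph{bins} of size $Lm$. Split each bin into $L$ parts of size $m$, numbered modulo $L$. The preimage of a bin under $g_j$ is a \emph{block} of level $j$, and the preimages of its parts are the \emph{cells} of that block. A block is named by its level and its bin, and its variable is that of the bin. Let $B_j(p)$ be the level-$j$ block containing $p$. If $p$ lies in cell $i$ of this block, let $\pre_j(p)$ be cell $i-1$.

Let $\Gamma$ be the bipartite graph joining each block to the points it contains. Its nodes are fixed, its edges are random, and its degrees are at most $D$. Two nodes are \emph{near} if their distance in $\Gamma$ is at most $4r$. At most $C$ nodes are near any given node.

\subsubsection{A digraph on the points}
Let $\Phi_0(p)=\Psi_0(p)=\{p\}$, and define
\begin{gather*}
\Phi_j(p)=\Phi_{j-1}\big(\{p\}\cup\pre_j(p)\big),\qquad \Psi_j(p)=B_j\big(\Psi_{j-1}(p)\big),\\
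I(p)=\bigcup_{j=1}^r\Phi_{j-1}\big(\pre_j(\Psi_{j-1}(p))\big).
\end{gather*}
Then $|\Phi_j(p)|\leq(m+1)^j$, and all points of $\Phi_r(p)\cup I(p)$ are near $p$. Let $\D$ be the digraph on $P$ with an arc $(p'\to p)$ whenever $p'\in I(p)$.

\subsubsection{Identifying points}
The \emph{pattern} $\tau(p)$ is the set of variables of the nodes near $p$. There are at most $|\Omega|^C$ possible patterns. Let $n(u,\tau,\sigma)$ count the points of $P_{u,\sigma}$ with pattern $\tau$, and let $n(u,\tau)=\min_\sigma n(u,\tau,\sigma)$. For each $\sigma$, \emph{keep} the first $n(u,\tau)$ of these points, and call the resulting set $P_{u,\tau,\sigma}$.

Take disjoint sets $V_{u,\tau}$ of sizes $n(u,\tau)$. Let $V$ be their union and $n=|V|$. Map each $P_{u,\tau,\sigma}$ onto $V_{u,\tau}$ by an independent, uniformly random bijection. Together these bijections form a map $\varphi$ from the kept points to $V$. Each set $\varphi^{-1}(v)$ has one point of each label, and these $R$ points share a pattern. The next lemma is proved in Appendix~A.

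\begin{lemma} \label{lem:balance}
With probability $1-o(1)$, we have $n_0/2\leq n\leq n_0$.
\end{lemma}

\subsubsection{The senders}
The paired instance on $V$ has two kinds of senders.
\begin{itemize}
\item For each kept $p$, a \emph{main} sender holds $b_{\varphi(p)}$ and the messages $a_{\varphi(p')}$ for all kept $p'\in I(p)$.
\item For each $p\in P$, an \emph{auxiliary} sender holds the messages $a_{\varphi(p')}$ for all kept $p'\in\Phi_r(p)$.
\end{itemize}
The instance is $2RC$-bounded. For fixed $\eps,t,R$ it can be sampled in polynomial time, up to a negligible error in generating random permutations.

\subsection{A Lower Bound}

\begin{theorem}[Lower bound] \label{thm:lower}
If the game has value at most $\delta$, then with probability $1-o(1)$ the instance satisfies $\opt_t\geq(2-4\eps)nt$.
\end{theorem}

The proof is in Sec.~\ref{sec:lower}. It places no restriction on the encoding functions.

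\subsection{Achievability}

\begin{theorem}[Achievability] \label{thm:upper}
Each of the following holds with probability at least $9/10-o(1)$.
\begin{enumerate}
\item[(a)] If the game has value at least $1-\delta$, the instance has a linear code of length at most $(1+2\eps)n$ for one-bit messages.
\item[(b)] Whatever the value of the game, the instance has a linear code of length at most $(1+2\eps)nR$ for $R$-bit messages.
\end{enumerate}
\end{theorem}

The proof is in Sec.~\ref{sec:upper}.

\subsection{Consequences}

The two theorems combine to give our main result.

\begin{corollary}[Approximation threshold] \label{cor:main}
For every fixed $\eps>0$ and $t\geq1$ there is a $d$ such that the following problem is NP-hard under randomized polynomial-time reductions. Given a $d$-bounded paired instance with $n$ pairs and $t$-bit messages, distinguish between these cases:
\begin{enumerate}
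\item some linear code has length at most $(1+\eps)nt$;
\item every code has length at least $(2-\eps)nt$.
\end{enumerate}
Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $\opt_t$ within a constant factor smaller than two.
\end{corollary}

\begin{IEEEproof}
We may assume $\eps<1/2$. Choose the constants of Sec.~\ref{sec:construction} for $\eps/4$, and then take $R$ from Proposition~\ref{prop:kms}. Repeat the edges of the given game until the $o(1)$ terms are below $1/10$. Apply Thm.~\ref{thm:lower} to games of small value. For games of large value, apply the code of Thm.~\ref{thm:upper}(a) to each of the $t$ bit positions. The reduction succeeds with probability at least $4/5$.
\end{IEEEproof}

By~\eqref{eq:trivial}, the factor two is attained. The second consequence needs neither a complexity assumption nor Proposition~\ref{prop:kms}.

\begin{corollary}[Short versus long messages] \label{cor:length}
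For every $\eps>0$ and $t\geq1$ there are an integer $R$ and a paired instance with $n\geq1$ pairs such that $\opt_t/t\geq(2-\eps)n$ and $\opt_R/R\leq(1+\eps)n$. The latter bound is achieved by a linear code.
\end{corollary}

\begin{IEEEproof}
Choose the constants as in the previous proof, and take $R\geq2/\delta$. Join two variables by $R$ edges, the $i$th carrying the shifts by $i$ and by $i+1$ modulo $R$. This game has value $2/R\leq\delta$. Once its edges are repeated often enough, the conclusions of Thms.~\ref{thm:lower} and~\ref{thm:upper}(b) hold together with positive probability.
\end{IEEEproof}

The pruning and appending argument behind~\eqref{eq:olh} applies to messages of any common length~\cite[footnote~2]{ohl}, so the left side of~\eqref{eq:olh} is at most $\opt_R/R$. On the instances of Corollary~\ref{cor:length} with $t=1$, it is therefore at most $(1+\eps)n$ for every run of the algorithm, although $\opt_1\geq(2-\eps)n$.

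\subsection{An Example}

A small case shows how the code of Thm.~\ref{thm:upper} works. Take nine pairs. At the first level, group the indices as $(1,2,3)$, $(4,5,6)$, $(7,8,9)$, and form $y_i=a_i\oplus a_{i-1}$ for $i=2,3,5,6,8,9$. At the second level, group these six indices as $(2,5,8)$ and $(3,6,9)$, and broadcast only
\[
y_5\oplus y_2,\qquad y_8\oplus y_5,\qquad y_6\oplus y_3,\qquad y_9\oplus y_6 .
\]
A sender holding $b_5,a_1,a_2,a_4$ transmits their XOR. Adding $y_5\oplus y_2$ to it gives $a_5\oplus b_5$, which serves both receivers of the fifth pair. Each other pair likewise needs one bit from a suitable sender, for a total of $13$ bits in place of $18$. Further levels shrink the shared part of the code further.

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)} \label{sec:lower}

Given a code, call a kept point \emph{active} if its main sender transmits at least one bit. We show that the part of $\Gamma$ near the active points is almost a forest. It follows that $\D$ is almost acyclic on the active points. The identification $\varphi$ can create many new directed cycles, and the last step shows that a code gains almost nothing from them.

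\subsection{The Active Points See Almost a Forest}

Call a set of nodes of $\Gamma$ \emph{spread} if, for every $u$, it has at most $KN_u$ nodes with variable $u$. A spread set has at most $Kn_0$ nodes. Patterns were introduced for the sake of the following lemma.

\begin{lemma} \label{lem:spread}
Let $S$ be a set of kept points with at most $K_0$ points in each $\varphi^{-1}(v)$. Then the set of nodes near some point of $S$ is spread.
\end{lemma}

\begin{IEEEproof}
At most $(r+1)RN_u$ nodes have variable $u$, so at most $C(r+1)RN_u$ points have $u$ in their pattern. The kept points among them form a union of sets $\varphi^{-1}(v)$, and $S$ contains at most a fraction $K_0/R$ of each such set. Thus at most $K_0C(r+1)N_u$ points of $S$ are near a node with variable $u$. Each of them is near at most $C$ nodes.
\end{IEEEproof}

\begin{lemma} \label{lem:forest}
Suppose the game has value at most $\delta$. With probability $1-o(1)$, for every spread set $Y$, deleting at most $2\eta n_0$ edges turns $\Gamma[Y]$ into a forest.
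\end{lemma}

Lemma~\ref{lem:forest} is proved in Appendix~B by a first-moment count.

\subsection{A Forest Supports Few Directed Cycles}

Consider an arc $(p'\to p)$ of $\D$. By the definition of $I(p)$, there are a level $j$, a level-$j$ block $B$, and points $y,y'$ in cells $i,i+1$ of $B$, with $p'\in\Phi_{j-1}(y)$ and $y'\in\Psi_{j-1}(p)$. This gives a walk
\[
p',\dots,y,B,y',\dots,p
\]
in $\Gamma$ of length at most $4j-2$, in which every block other than $B$ has level below $j$. Fix one such \emph{witness walk} for each arc. We say that it \emph{turns at $B$ from cell $i$}.

\begin{lemma} \label{lem:fvs}
Let $S\subseteq P$, and suppose that the witness walks of all arcs of $\D[S]$ lie in a forest $\mathcal{T}\subseteq\Gamma$. Then deleting at most $\gamma|S|$ points makes $\D[S]$ acyclic.
\end{lemma}

\begin{IEEEproof}
Root every tree of $\mathcal{T}$, and let $s(x)$ be the number of points of $S$ in the subtree of a node $x$. For a block $B$ of $\mathcal{T}$, let $s(B,i)$ be the sum of $s(x)$ over the children $x$ of $B$ that lie in cell $i$. At least $L-1=2\kappa$ cells of $B$ do not contain the parent of $B$. Among them, choose a cell $i_B$ minimizing $s(B,i)$, and put
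\[
\mu(B)=\min\{s(B,i_B),M\},\qquad M=(m+1)^r .
\]
For each $B$, delete the starting points of all witness walks of $\D[S]$ that turn at $B$ from cell $i_B$. If $B$ has level $j$, these points lie in the image of that cell under $\Phi_{j-1}$, which has size at most $M$. Each is also joined, by a walk in $\mathcal{T}$ avoiding $B$, to a child of $B$ in that cell. So $B$ causes at most $\mu(B)$ deletions.

\emph{No directed cycle remains.} Otherwise, concatenate the witness walks of such a cycle into a closed walk in $\mathcal{T}$. Let $B$ be a block of highest level on this walk. Every visit to $B$ is a turn. In a forest, a walk that leaves $B$ for a point $y'$ can next enter $B$ only from $y'$. Hence a turn at $B$ from cell $i$ is followed by one from cell $i+1$. The walk is closed, so it turns at $B$ from every cell, including $i_B$. The cycle therefore contains a deleted point, a contradiction.

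\emph{Few points are deleted.} Fix $\theta\geq1$ and write $[k]_\theta=\min\{k,\theta\}$. For each node $x$ of $\mathcal{T}$, let
\[
\Delta(x)=\mathbf{1}_{x\in S}+\sum_{x'\text{ child of }x}[s(x')]_\theta-[s(x)]_\theta .
\]
Since $[\cdot]_\theta$ is subadditive, $\Delta(x)\geq0$. The sum of all $\Delta(x)$ telescopes to at most $|S|$. If $\theta/\kappa\leq\mu(B)\leq\theta$, then $2\kappa$ cells of $B$ each contribute at least $\mu(B)$ to the sum over children, so
\[
\Delta(B)\geq2\kappa\mu(B)-\theta\geq\kappa\mu(B).
\]
The values $\mu(B)$ in $[\theta/\kappa,\theta]$ therefore add up to at most $|S|/\kappa$. The range $[1,M]$ is covered by at most $1+\ln M/\ln\kappa$ such intervals. Hence $\sum_B\mu(B)\leq\gamma|S|$.
\end{IEEEproof}

\subsection{The Random Identification Gives Almost No Gain}

Let $\Sigma=\{0,1\}^t$. For a set $S$ of kept points, let $J_S(v)$ be the set of all $\varphi(p')$ such that $p'$ is kept and $p'\in I(p)$ for some $p\in S\cap\varphi^{-1}(v)$. We say that $S$ \emph{controls} $\mathcal{F}\subseteq\Sigma^V$ if, for every $v$, any two members of $\mathcal{F}$ that agree on $J_S(v)$ also agree at $v$.

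\begin{lemma} \label{lem:count}
Fix $g_1,\dots,g_r$ such that $n\geq n_0/2$. With probability $1-o(1)$ over $\varphi$, whenever $\D[S]$ is acyclic and $S$ controls $\mathcal{F}$, we have $|\mathcal{F}|\leq2^{\eps n}$.
\end{lemma}

\begin{IEEEproof}
Let $z$ assign a letter of $\Sigma$ to each kept point. For $p\in S$, let $w_p(z)\in\Sigma^C$ list the letters $z_{p'}$ of the kept points $p'\in I(p)$, padded with zeros. For kept $p\notin S$, let $w_p(z)=0$. Write $p(v,\sigma)$ for the point of $\varphi^{-1}(v)$ with label $\sigma$. If $S$ controls $\mathcal{F}$, there are functions $f_v:\Sigma^{CR}\to\Sigma$ such that every $a\in\mathcal{F}$ solves
\begin{equation}
a_v=f_v\big(w_{p(v,1)}(a\circ\varphi),\dots,w_{p(v,R)}(a\circ\varphi)\big),\qquad v\in V. \label{eq:system}
\end{equation}
The pairs $(S,f)$ with $\D[S]$ acyclic form a set that does not depend on $\varphi$. Its size is at most $2^{cn}$, where $c=R+t2^{tCR}$. Fix one pair, let $Z$ be the number of solutions of~\eqref{eq:system}, and let $T=\lceil(c+1)/\eps\rceil$. We will prove
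\begin{equation}
\E Z^T\leq2^{o(n)}, \label{eq:moment}
\end{equation}
uniformly in $(S,f)$. Markov's inequality then gives $\Pr[Z>2^{\eps n}]\leq2^{o(n)-(c+1)n}$, and a union bound over $(S,f)$ proves the lemma.

The number $Z^T$ counts the solutions of~\eqref{eq:system} over the alphabet $\Sigma^T$, with $w_p$ and $f_v$ acting on the $T$ coordinates separately. Such a solution $a$ is determined by the pair $(z,w')$, where $z=a\circ\varphi$ and $w'_{v,\sigma}=w_{p(v,\sigma)}(z)$.

Now take an arbitrary pair $(z,w')$ of arrays of these shapes. For each triple $\xi=(u,\tau,\sigma)$ with $n_\xi:=n(u,\tau)>0$, form the two words
\begin{equation}
\big(w_p(z),\,z_p\big)_{p\in P_{u,\tau,\sigma}}
\qquad\text{and}\qquad
\big(w'_{v,\sigma},\,f_v(w'_{v,1},\dots,w'_{v,R})\big)_{v\in V_{u,\tau}} . \label{eq:words}
\end{equation}
They have length $n_\xi$, are over an alphabet of constant size $k=2^{tT(C+1)}$, and do not depend on $\varphi$. If $(z,w')$ comes from a solution, then $\varphi$ carries the first word to the second for every $\xi$. In particular, the two words have the same type (empirical distribution) $\nu_\xi$.

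There are at most $(n+1)^k$ types of length $n_\xi$, and the number of words of type $\nu$ lies between $(n+1)^{-k}2^{n_\xi H(\nu)}$ and $2^{n_\xi H(\nu)}$, where $H$ is entropy~\cite[Ch.~11]{ct}. There are at most $R|\Omega|^{C+1}$ triples, and $n\geq|\Omega|^{2C+3}/2$. So a factor $(n+1)^k$ for each triple amounts to $2^{o(n)}$ in all.

Fix all the types $\nu_\xi$, in one of $2^{o(n)}$ ways. Let $H_\xi$ be the entropy of $\nu_\xi$, and let $H'_\xi$ be the entropy of its first marginal. We have three estimates.
\begin{enumerate}
\item At most $2^{\sum_\xi n_\xi H'_\xi}$ arrays $w'$ give these types, because each word $(w'_{v,\sigma})_{v\in V_{u,\tau}}$ has a prescribed type.
\item At most $2^{\sum_\xi n_\xi(H_\xi-H'_\xi)}$ arrays $z$ give these types. To see this, list the kept points outside $S$, followed by $S$ in a topological order of $\D[S]$. Then $w_p(z)$ depends only on points listed before $p$. Generate a random $z$ in this order, drawing $z_p$ from the conditional law of the second component of $\nu_\xi$ given that the first is $w_p(z)$. Here $\xi$ is the triple of $p$, and any law may be used if the condition has probability zero. Every $z$ with the prescribed types is generated with probability exactly $2^{-\sum_\xi n_\xi(H_\xi-H'_\xi)}$.
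\item For fixed $(z,w')$ with these types, $\varphi$ matches all the words in~\eqref{eq:words} with probability at most $2^{o(n)-\sum_\xi n_\xi H_\xi}$. This is because the bijections are independent, and a uniform rearrangement of a word is uniform among the words of its type.
\end{enumerate}
The product of the three bounds is $2^{o(n)}$. Summing over the types gives~\eqref{eq:moment}.
\end{IEEEproof}

\subsection{Bounding the Codelength}

Assume the conclusions of Lemmas~\ref{lem:balance}, \ref{lem:forest}, and~\ref{lem:count}. Take an optimal code, of length $\ell\leq2nt$. Its set $S_0$ of active points has $|S_0|\leq2nt$. We shrink $S_0$ in three steps.
\begin{enumerate}
\item At most $\eps n$ sets $\varphi^{-1}(v)$ contain more than $K_0$ active points. Remove the points of these sets, leaving $S_1$.
\item Let $Y$ be the set of nodes near $S_1$. By Lemmas~\ref{lem:spread} and~\ref{lem:forest}, deleting at most $2\eta n_0$ edges turns $\Gamma[Y]$ into a forest $\mathcal{T}$. Mark one end of each deleted edge, and remove from $S_1$ all points near a marked node, leaving $S_2$. This removes at most $2C\eta n_0\leq\eps n$ points.
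\item Every node of a witness walk is near the last point of the walk. Hence all witness walks of $\D[S_2]$ lie in $\mathcal{T}$. By Lemma~\ref{lem:fvs}, removing at most $\gamma|S_2|\leq\eps n$ further points leaves a set $S$ with $\D[S]$ acyclic.
\end{enumerate}
Let $V_0=\varphi(S_0\setminus S)$, so that $|V_0|\leq3\eps n$. By the pigeonhole principle, at least $2^{2nt-\ell-3\eps nt}$ message vectors $(a,b)$ share the same transmissions and the same values $a_v$, $v\in V_0$. Let $\mathcal{F}$ be the set of their first halves $a$. The transmissions and $a$ determine $b$, so
\begin{equation}
|\mathcal{F}|\geq2^{2nt-\ell-3\eps nt}. \label{eq:fiber}
\end{equation}

We claim that $S$ controls $\mathcal{F}$. For $v\in V_0$, the coordinate $a_v$ is constant on $\mathcal{F}$. For $v\notin V_0$, every active point of $\varphi^{-1}(v)$ belongs to $S$. Suppose that $(a,b)$ and $(a',b')$ are two of the chosen vectors, and that $a$ and $a'$ agree on $J_S(v)$. Let $b''$ be $b$ with $b_v$ replaced by $b'_v$. A transmitting sender that holds $b_v$ sees the same data in $(a,b'')$ as in $(a',b')$. Every other transmitting sender sees the same data in $(a,b'')$ as in $(a,b)$. So all three vectors produce the same transmissions. The receiver holding $a_v$ cannot tell $(a,b)$ from $(a,b'')$, which forces $b_v=b'_v$. The receiver holding $b_v$ then cannot tell $(a,b)$ from $(a',b')$, which forces $a_v=a'_v$. This proves the claim.

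Lemma~\ref{lem:count} and~\eqref{eq:fiber} now give $2nt-\ell-3\eps nt\leq\eps n$, and hence $\ell\geq(2-4\eps)nt$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:upper} (Achievability)} \label{sec:upper}

For part (a), fix a labeling $\lambda$ that satisfies at least a fraction $1-\delta$ of the edges, and let $P^*=\bigcup_uP_{u,\lambda(u)}$. For part (b), let $P^*=P$. In both cases, every $A\subseteq P^*$ satisfies
\begin{equation}
\sum_{p\in A}\sum_{p'\in P^*}q(p,p')\geq\frac{|A|-\delta|P^*|}{2}. \label{eq:stay}
\end{equation}
In (b), the inner sum is one. In (a), for $p\in P_{u,\lambda(u)}$, it is the fraction of satisfied arcs among those with tail $u$. This is at least $(1-\delta_u)/2$, where $\delta_u$ is the fraction of edges at $u$ that are violated, and $\sum_uN_u\delta_u\leq\delta n_0=\delta|P^*|$.

\subsection{Choosing the Rings}

Let $A_0=P^*$. A \emph{ring} of level $j$ is a tuple $(p_0,\dots,p_{L-1})$ of points of $A_{j-1}$ in one level-$j$ block, with $p_i$ in cell $i$. In each level-$j$ block, choose as many disjoint rings as possible by a fixed rule. Obtain $A_j$ from $A_{j-1}$ by removing the point $p_0$ of every chosen ring. Thus $A_j$ depends only on $g_1,\dots,g_j$.

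\begin{lemma} \label{lem:rings}
For large $|\Omega|$, we have $|A_r|\leq\eps|P^*|$ with probability at least $9/10$.
\end{lemma}

\begin{IEEEproof}
Condition on $g_1,\dots,g_{j-1}$, and suppose that $|A_{j-1}|>\eps|P^*|$. For a bin inside $P^*$, let $\theta=\sum_{p\in A_{j-1}}q(p,p')$, which is the same for all $p'$ in the bin. By~\eqref{eq:stay}, the average of $\theta$ over these bins is at least $\eps/4$. So at least a fraction $\eps/8$ of them have $\theta\geq\eps/8$.

Take such a bin. Applying $g_j^{-1}=\beta_j^{-1}\circ\rho\circ\alpha_j^{-1}$ to its points involves $2Lm$ draws without replacement from classes of size at least $N$. Up to $O(1/N)$ in total variation, the preimages are therefore independent, and each lies in $A_{j-1}$ with probability $\theta$. By the Chernoff bound, all $L$ cells contain at least $\eps m/16$ points of $A_{j-1}$ with probability at least $1-Le^{-\eps m/64}-O(1/N)\geq1/2$. The conditional expectation of $|A_{j-1}|-|A_j|$ is thus at least
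\[
\frac{\eps}{8}\cdot\frac{|P^*|}{Lm}\cdot\frac12\cdot\frac{\eps m}{16}=\frac{\eps^2|P^*|}{256L}\geq\frac{10|P^*|}{r}.
\]
The sets $A_j$ decrease, so summing over $j$ gives $|P^*|\geq10|P^*|\Pr[\,|A_r|>\eps|P^*|\,]$.
\end{IEEEproof}

\subsection{The Code}

Attach bits $z_p$ and $z'_p$ to each kept $p\in P^*$. In (a), they are $a_{\varphi(p)}$ and $b_{\varphi(p)}$. In (b), they are the $\sigma$th bits of these two messages, where $\sigma$ is the label of $p$. Put $z_p=0$ if $p\in P^*$ is not kept.

We define bits $y^j_p$ for $p\in A_j$, starting from $y^0_p=z_p$. On each chosen ring of level $j$, let
\[
y^j_{p_i}=y^{j-1}_{p_i}\oplus y^{j-1}_{p_{i-1}},\qquad 1\leq i\leq L-1.
\]
For points in no chosen ring of level $j$, let $y^j_p=y^{j-1}_p$. By induction, $y^j_p$ is an XOR of bits $z_{p'}$ with $p'\in\Phi_j(p)$. On a ring we have
\[
y^{j-1}_{p_i}=y^{j}_{p_i}\oplus y^{j-1}_{p_{i-1}}\quad(i\geq1),\qquad
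y^{j-1}_{p_0}=\Big(\bigoplus_{i=1}^{L-1}y^j_{p_i}\Big)\oplus y^{j-1}_{p_{L-1}} .
\]
So each $y^{j-1}_{p'}$ is an XOR of bits $y^j$ indexed in $B_j(p')$ and of bits $z$ indexed in $\Phi_{j-1}(\pre_j(p'))$. Start from $z_p=y^0_p$ and substitute this for $j=1,\dots,r$ in turn. After step $j$, the bits $y^j$ that occur are indexed in $\Psi_j(p)$, and the bits $z$ that have been split off are indexed in $I(p)$. Hence
\begin{equation}
z_p=\Lambda_p\oplus\Lambda'_p, \label{eq:decode}
\end{equation}
where $\Lambda_p$ is an XOR of bits $z_{p'}$ with $p'\in I(p)$, and $\Lambda'_p$ is an XOR of bits $y^r_{p'}$ with $p'\in A_r$.

The transmissions are these:
\begin{enumerate}
\item For each $p\in A_r$, the auxiliary sender of $p$ transmits $y^r_p$.
\item For each kept $p\in P^*$, the main sender of $p$ transmits $z'_p\oplus\Lambda_p$.
\end{enumerate}
Each sender holds all the messages that its bit involves. By~\eqref{eq:decode}, every receiver can compute $z_p\oplus z'_p$ for all kept $p\in P^*$. These are all the bits of all the sums $a_v\oplus b_v$, so every request is met.

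When the conclusions of Lemmas~\ref{lem:balance} and~\ref{lem:rings} hold, the codelength is at most $n+\eps n_0\leq(1+2\eps)n$ in (a), and at most $nR+\eps n_0R\leq(1+2\eps)nR$ in (b). \hfill$\blacksquare$

\section{Discussions and Future Work}

The bounds~\eqref{eq:olh} see the senders only through a graph recording which pairs of messages share a sender, and~\cite{olh} points to this loss of information as a weakness. Corollary~\ref{cor:main} applies to algorithms that are given the sets $\mathcal{M}_s$ in full. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a richer representation may settle further special cases, but it cannot yield an efficient method with a worst-case ratio below two.

Three questions remain. First, our reduction is randomized, and we do not know a deterministic one. Second, the message length must be fixed before $R$ is chosen. By Thm.~\ref{thm:upper}(b), the gap in our instances closes for $R$-bit messages, so we prove nothing about approximating the broadcast rate $\lim_{t\to\infty}\opt_t/t$. Third, the number of senders grows with $n$, and the constant $d$ is very large. The best ratio for a given number of senders, or for a given small $d$, is not determined here.

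\section*{Appendix A}

We prove Lemma~\ref{lem:balance}. Clearly $n\leq n_0$.

Explore the balls of radius $4r$ in $\Gamma$ around one point or two distinct points, revealing values of $\alpha_j^{\pm1}$ and $\beta_j^{\pm1}$ as they are needed. There are $O(1)$ draws, each uniform on a class with $O(1)$ elements excluded. Up to $O(1/N)$ in total variation, we may draw from the whole classes. Except with probability $O(1/N)$, no draw then shares a bin with a point already seen or with the $\rho$-image of one. In that case the balls are disjoint trees, and every edge is generated by fresh draws.

When an edge is crossed in either direction from a node with variable $u$, the first draw is uniform on some class $P_{u,\sigma}$. Its arc $\omega$ is uniform among the arcs with tail $u$, and the new node has variable $\head\omega$. This rule does not involve $\sigma$. So there is a law $\chi_u$ on patterns, depending only on $u$, such that the pattern of any point of $P_{u,\sigma}$ has a law within $O(1/N)$ of $\chi_u$. The patterns of two distinct such points have a joint law within $O(1/N)$ of $\chi_u\times\chi_u$. Therefore
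\[
\E\big(n(u,\tau,\sigma)-N_u\chi_u(\tau)\big)^2\leq N_u+O(N_u^2/N)=O(N_u^2/N).
\]
Since $n_0=\sum_{u,\tau}N_u\chi_u(\tau)$, it follows that
\[
\E(n_0-n)\leq\sum_{u,\tau,\sigma}\E\big|n(u,\tau,\sigma)-N_u\chi_u(\tau)\big|=O\big(|\Omega|^Cn_0/\sqrt N\big)=o(n_0).
\]
Markov's inequality completes the proof. \hfill$\blacksquare$

\section*{Appendix B}

We prove Lemma~\ref{lem:forest}. For a point $p$ and a block $B$, let $Q(p,B)$ be the sum of $q(p,p')$ over the points $p'$ in the bin of $B$. By~\eqref{eq:q}, $Q\leq D/N$, and the sum of $Q$ over the possible edges at any one node is at most $D$.

\emph{Probability of a subgraph.} A uniform permutation of $k$ elements takes prescribed values at $i$ distinct places with probability at most $(k-i)!/k!\leq(e/k)^i$. Apply this to $\alpha_j$ and $\beta_j$ on each class, and sum over the intermediate values of $\beta_j$. For distinct points $p_1,p_2,\dots$, this gives
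\[
\Pr[g_j(p_i)=p'_i\text{ for all }i]\leq\prod_ie^2q(p_i,p'_i).
\]
Now sum each $p'_i$ over a bin and multiply over the independent levels. For every fixed set $F$ of point--block pairs, we obtain
\begin{equation}
\Pr[F\subseteq\Gamma]\leq\prod_{(p,B)\in F}e^2Q(p,B). \label{eq:subgraph}
\end{equation}
If $F$ joins a point to two blocks of one level, the left side is zero and the bound is trivial.

\emph{Weight of a spread set.} Let $Y$ be spread. Let $X\subseteq P$ consist of the points of $Y$ together with the bins of the blocks of $Y$, and put $f(u,\sigma)=|X\cap P_{u,\sigma}|/N_u$. Then $\sum_\sigma f(u,\sigma)\leq KLm$. Label the variables independently, giving $u$ the label $\sigma$ with probability at least $f(u,\sigma)/(KLm)$. No labeling satisfies more than $\delta|\Omega|$ arcs. Taking expectations and using~\eqref{eq:q},
\[
\sum_{p,p'\in X}q(p,p')=N\sum_{\omega,\sigma}f(\tail\omega,\sigma)\,f(\head\omega,\pi_\omega(\sigma))\leq(KLm)^2\delta n_0 .
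\]
Adding over the levels yields
\begin{equation}
\sum_{p,B\in Y}Q(p,B)\leq r(KLm)^2\delta n_0. \label{eq:weight}
\end{equation}

\emph{Small components.} The graph $\Gamma$ has at most $(r+1)Rn_0$ nodes. Choose a constant $h$, which may depend on $R$, so large that at most $2^{n_0}$ node sets have size at most $Kn_0/h$. By~\eqref{eq:subgraph}, the expected number of cycles of length less than $h$ in $\Gamma$ is at most
\[
(r+1)Rn_0\sum_{i<h}(e^2D)^i/N=o(n_0).
\]
So, with probability $1-o(1)$, there are at most $\eta n_0/(hD)$ of them. In that case, for every $Y$, the components of $\Gamma[Y]$ that contain a cycle and have fewer than $h$ nodes have at most $\eta n_0$ edges in total. We delete these edges.

\emph{Large components.} Suppose that, for some spread $Y$, the components of $\Gamma[Y]$ with at least $h$ nodes cannot be made into a forest by deleting at most $\eta n_0$ edges. Let $k=\lceil\eta n_0\rceil$. Then $\Gamma$ contains a rooted forest with at most $Kn_0/h$ roots on a spread node set, together with $k$ further edges inside that node set. We sum~\eqref{eq:subgraph} over all such configurations.

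For a fixed forest, \eqref{eq:weight} bounds the sum over the further edges by
\[
\frac{\big(e^2r(KLm)^2\delta n_0\big)^k}{k!}\leq\big(e^3r(KLm)^2\delta/\eta\big)^{\eta n_0},
\]
where we used $k!\geq(k/e)^k$ and the fact that the base on the right is below one. There are at most $2^{n_0}$ root sets, each of which we list in a fixed order. There are at most $4^{Kn_0}$ shapes of ordered rooted forests with at most $Kn_0$ nodes. Given the roots and the shape, sum over the other nodes one at a time, from the leaves upward. The forest edges then contribute at most $(e^2D)^{Kn_0}$. By~\eqref{eq:delta}, the probability that any such configuration occurs is at most
\[
\Big[2\,(4e^2D)^K\big(e^3r(KLm)^2\delta/\eta\big)^\eta\Big]^{n_0}\leq2^{-n_0}.
\]
With probability $1-o(1)$, therefore, $\eta n_0$ deletions suffice for the small components and another $\eta n_0$ for the large ones, for every spread $Y$. \hfill$\blacksquare$

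\end{document}
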